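# Virtual Replication of a Classifier and Its Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classification instability (CIS) is the probability that two classifiers, trained by one procedure on independent samples of size $n$, label a new object differently. Measuring it appears to require a second study as large as the first. We show that it does not. From the original data and $m$ new observations we construct a *virtual replicate*, a signed combination of refitted classifiers. It predicts the agreement of a real replicate with any classifier on any subpopulation, even when both were chosen after seeing the original data. The procedure is a black box and need not be algorithmically stable. If a real replicate has a small sub-Gaussian error $\tau\ge 1/n$, the minimax error with $m\le n/8$ new observations is $\tau^{\Theta(m/n)}$ up to constant factors. Consistency is therefore possible exactly when $m\gg n/\log(1/\tau)$. As a consequence, whenever one real replication would estimate CIS consistently, an arbitrarily small fraction of a replication estimates it to any fixed accuracy.

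## 1 Introduction

The usual way to learn whether a conclusion is reproducible is to repeat the study. When the conclusion is a trained classifier, this means collecting a second training set, refitting, and comparing predictions. A smaller second sample seems useless, because a procedure may behave quite differently at another sample size. The first sample seems useless as well, because the conclusion under examination was derived from it. This article asks how many new observations are really needed.

### 1.1 Replication

Following the view of Yu (2013) that reproducibility is a form of stability, Sun, Qiao and Cheng (2016) introduced CIS. They derived its expansion for weighted nearest neighbor (WNN) classifiers and used it to construct the stabilized nearest neighbor (SNN) classifier. Rates for related classifiers were obtained by Qiao et al. (2019) and Ryu and Kim (2022). Similar measures are used for clinical and scientific prediction models (Riley and Collins, 2023; Prastalo and Jablonka, 2026).

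Less is known about estimating CIS. Sun et al. (2016) divide their sample, so their estimates refer to training size $n/2$ in the experiments and $2n/5$ in the tuning algorithm. The same restriction appears for U-statistics, whose unbiased variance estimators need two disjoint training sets (Wang and Lindsay, 2014; Xu et al., 2022). The bootstrap avoids the division, but it is inconsistent for the variance of regression estimators whose dimension is proportional to $n$ (El Karoui and Purdom, 2018; Clarté et al., 2024). We know of no published guarantee for estimating the CIS of a general procedure from fewer than $2n$ observations.

A replication also does more than estimate one number. An investigator may single out the patients for whom the fitted classifier is most surprising, and ask whether those predictions would recur. Such a question depends on the original data in an unknown way. Methods for reusing data restrict the investigator's access to them (Dwork et al., 2015). A real replication needs no such restriction, and we impose none.

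### 1.2 Overview

Our main result is that a small new sample can stand in for a full replication. For any $\epsilon,\delta>0$ and all large $n$, a virtual replicate built with $\delta n$ new observations has root mean squared error at most $\epsilon$ plus the $L^q$ error of a real replicate. Here $q$ depends only on $\epsilon$ and $\delta$. The inequality holds for every procedure, every distribution and every data-dependent question about agreement. A matching lower bound identifies $n/\log(1/\tau)$ as the necessary and sufficient scale of the new sample.

The construction has two parts. The first replaces some of the data and extrapolates to complete replacement. This makes the bias small but multiplies the noise by a factor exponential in $1/\delta$. The second part, which is the main new step, removes the noise beforehand. Every bounded Hilbert-valued statistic has a concentrated version that lies in the convex hull of its values on large subsamples.

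Several ingredients are borrowed.

- The dependence on overlap comes from the decomposition of Hoeffding (1948) and Efron and Stein (1981).
- The extrapolation problem is essentially that of lossy population recovery (Moitra and Saks, 2013; De et al., 2017; Polyanskiy et al., 2017). Our lower bound uses an analytic function of the kind used there. A related logarithmic gain occurs in predicting unseen species (Orlitsky et al., 2016).
- Our polynomial is a variant of known approximations to the AND function (Kahn et al., 1996; Huang and Viola, 2022).
- Making a real-valued black box monotone and then insensitive, by optimizing over subsamples, is a technique from differential privacy (Fang et al., 2022; Linder et al., 2025). We combine it with a standard perturbation argument for strongly convex minimization to obtain a dimension-free vector version.

Section 2 formulates the problem and Section 3 constructs the virtual replicate. Section 4 gives the upper and lower bounds. Section 5 applies them to CIS, and Section 6 concludes. Proofs are in the appendices.

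## 2 Classification Instability and Replication Queries

Let $(X,Y)\in\mathcal X\times\{-1,1\}$ have distribution $P$, with $X$-marginal $\bar P$. A procedure $\Psi$ measurably maps a sample $\mathcal D$ of $n$ i.i.d. observations to a classifier $\widehat\phi=\Psi(\mathcal D)$. It need not be symmetric in the observations. Randomized procedures are included by attaching an independent seed to each observation. Write $\widehat\phi'=\Psi(\mathcal D')$ for a real replicate, trained on an independent copy of $\mathcal D$.

For a test population $\mu$, a probability measure on $\mathcal X$, let $d(\phi_1,\phi_2)=\mu(\phi_1\ne\phi_2)$.

**Definition 1.** (Classification Instability; Sun et al., 2016) With $\mu=\bar P$, let $\mathrm{CIS}(\Psi)=\mathbb E\,d(\widehat\phi,\widehat\phi')$.

A classifier is a unit vector of $\mathcal H=L^2(\mu)$, and $\langle\phi_1,\phi_2\rangle=1-2d(\phi_1,\phi_2)$. We write $F(\mathcal D)$ for $\Psi(\mathcal D)$ viewed in this way, and put $\bar F=\mathbb EF(\mathcal D)$.

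Sections 3 and 4 use only that $F$ is a measurable map into the unit ball of a separable Hilbert space with a known inner product. They therefore also cover multi-category classifiers, bounded regression estimators and clusterings. An unknown $\bar P$ is handled in Section 5.

Besides $\mathcal D$, we observe an independent sample $\mathcal N$ of $m$ observations from $P$.

**Definition 2.** (Query) A query is a random vector $v$ with $\|v\|\le1$ such that $(v,\mathcal D)$ is independent of $\mathcal N$. Its answer is $\langle v,\bar F\rangle$.

For example, let $A$ be a subpopulation selected in any way from $\mathcal D$, and let $v=\widehat\phi\,\mathbb 1_A$. Then
$$
\langle v,\bar F\rangle=\mu(A)-2\,\mathbb E\big[\mu(A\cap\{\widehat\phi\ne\widehat\phi'\})\mid\mathcal D\big].
$$
The answer gives the expected mass of the predictions in $A$ that a replication would reverse.

We write $\|\xi\|_q=(\mathbb E|\xi|^q)^{1/q}$ for a real random variable $\xi$.

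**Definition 3.** (Errors of a Real Replicate) For $q\ge2$, let
$$
\tau_q=\sup_{\|a\|\le1}\big\|\langle a,F(\mathcal D')-\bar F\rangle\big\|_q,
\qquad
\sigma_q=\big\|d(\widehat\phi,\widehat\phi')-\mathbb E\,d(\widehat\phi,\widehat\phi')\big\|_q .
$$

Thus $\tau_q$ is the worst error of a real replicate on a query, and $\sigma_q$ is its error in estimating CIS. The two are small together.

**Proposition 1.** *For every even $q\ge 2$, $\sigma_q\le\tau_q\le\sqrt{6\sigma_q}$.*

Small $\tau_q$ does not mean that the procedure is stable. Labeling $H$ equally weighted objects by fair coins gives CIS equal to $1/2$, while $\tau_2=H^{-1/2}$.

## 3 Virtual Replicate

Fix $\epsilon,\delta\in(0,1]$ and define
$$
\begin{gathered}
\kappa=1+\lceil 8/\delta\rceil,\quad R=12\kappa,\quad J=\lceil\log_2(4/\epsilon)\rceil,\quad B=14^{RJ},\\
L=RJ\lceil(16B/\epsilon)^4\rceil,\quad M=\kappa L,\quad K=M-L .
\end{gathered}
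\tag{1}
$$
None of these numbers depends on $n$. We group the observations into blocks of length $\lceil n/K\rceil$, so that any $K$ blocks suffice to run the procedure.

### 3.1 Extrapolation from Overlapping Samples

Consider a function of $M$ independent blocks. Replacing a randomly chosen block by a new one multiplies its Hoeffding component of order $j$, in conditional expectation, by $1-j/M$. Complete replacement would remove every component with $j\ge1$. A signed combination of at most $L$ steps does nearly the same.

**Lemma 1.** (Extrapolation Weights) *There is an explicit polynomial $Q(x)=\sum_{k=0}^Lc_kx^k$ with*
$$
Q(1)=1,\qquad \max_{1\le j\le M}|Q(1-j/M)|\le2^{-J},\qquad\sum_k|c_k|\le B .
$$

These weights cannot simply be applied to $F$. Suppose the procedure labels $H$ objects by fair coins, using the seed of the observation with the smallest value of a continuous feature. With probability at least $1-2\delta$, replacing $\delta n$ random observations never changes the output. Extrapolation then returns the original classifier and reports no instability, although CIS is $1/2$ and a real replicate would reveal this accurately.

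### 3.2 A Concentrated Version of Any Procedure

Let $z=(z_1,\dots,z_M)$ be a list of blocks and $[M]=\{1,\dots,M\}$. For $S\subset[M]$ with $|S|=K$, let $F_S(z)$ be $F$ applied to the first $n$ observations of the blocks in $S$, taken in order. For $|A|\ge K$, let
$$
C_A(z)=\operatorname{conv}\{F_S(z):S\subset A,\ |S|=K\}.
$$
Define $G(z)$ as the minimizer over $g\in\mathcal H$ of
$$
\Lambda_z(g)=\max_{A\subset[M],\,|A|\ge K}\Big\{\min_{c\in C_A(z)}\big(\|g-c\|^2+\|c\|^2\big)-\frac{5(M-|A|)}{L}\Big\}.
\tag{2}
$$
The maximum lets an opponent delete any block at price $5/L$. This limits the influence of each block on the objective.

**Lemma 2.** (Concentration) *The minimizer $G(z)$ exists, is unique and is measurable in $z$. Moreover:*

*(a) $G(z)\in C_{[M]}(z)$.*

*(b) Suppose the random list $Z$ is a function of at most $L$ independent variables, and changing one variable alters at most two blocks. Then, for every $\|a\|\le1$, the standard deviation of $\langle a,G(Z)\rangle$ is at most $4L^{-1/4}$.*

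Bagging also produces a point of $C_{[M]}(z)$ with assumption-free stability (Soloff et al., 2024; Barber and Samworth, 2026). However, its guarantee on the mean squared effect of one block is of order $1/M$. Summed over the blocks, this gives a variance bound that does not tend to zero.

### 3.3 Construction

*Algorithm 1:*

*Step 1.* List $\mathcal D$ followed by $\mathcal N$ and cut the list into blocks. Call the first $M$ blocks $Z^{(0)}$ and the next $L$ blocks $W_1,\dots,W_L$.

*Step 2.* Draw $I_1,\dots,I_L$ uniformly from $[M]$, independently of each other and of everything else. Obtain $Z^{(k)}$ from $Z^{(k-1)}$ by putting $W_k$ in position $I_k$.

*Step 3.* Output the virtual replicate
$$
\widetilde F=\sum_{k=0}^Lc_k\,G(Z^{(k)}).
$$

The output is a linear combination of refitted classifiers whose absolute weights sum to at most $B$. It is computed without seeing the query.

## 4 Theoretical Properties

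### 4.1 Comparison with a Real Replicate

**Theorem 1.** (Virtual Replication) *There is an absolute constant $C_0\ge4$ with the following property. Let $\epsilon,\delta\in(0,1]$, put*
$$
q_*=(2/\epsilon)^{C_0/\delta},
$$
*and suppose $n\ge q_*$. Then Algorithm 1 uses at most $\delta n/2$ new observations and at most $2^{q_*}$ runs of $F$. For every $F$, every $P$ and every query $v$,*
$$
\big\|\langle v,\widetilde F\rangle-\langle v,\bar F\rangle\big\|_2\le\tau_{q_*}+\epsilon .
$$

The theorem places no condition on the procedure or the distribution. Since $\tau_q\le2\tau_2^{2/q}$, the first term vanishes along any sequence of problems with $\tau_2\to0$. Hence, whenever a real replicate answers queries consistently, any fixed fraction of a replication answers them to any fixed accuracy.

Kim and Barber (2023) showed that universally valid black-box tests of leave-one-out stability have little power unless the sample is many times larger than $n$. There is no conflict. Theorem 1 bounds an estimation error in terms of $\tau_{q_*}$, and does not certify that $\tau_{q_*}$ is small.

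### 4.2 A Sharp Rate for the New Sample Size

Let $\mathcal P_\tau(F)$ be the set of distributions under which $\tau_q\le\tau\sqrt q$ for all $q\ge2$. Define the minimax error
$$
\mathcal E(n,m,\tau)=\sup_F\ \inf_{\widehat\theta}\ \sup_{P\in\mathcal P_\tau(F),\ u}\big\|\widehat\theta\big(\mathcal D,\mathcal N,u(\mathcal D)\big)-\langle u(\mathcal D),\bar F\rangle\big\|_2 .
$$
The first supremum is over all sample spaces and procedures, and $u$ ranges over measurable maps into the unit ball. The estimator knows $F$ completely and has unlimited computation. It sees the query $u(\mathcal D)$ but not the rule $u$ that produced it.

**Theorem 2.** (Upper Bound) *If $1\le m\le n$ and $1/n\le\tau\le1$, then*
$$
\mathcal E(n,m,\tau)\le3\,\tau^{m/(C_0n)} .
$$

**Theorem 3.** (Lower Bound) *If $1\le m\le n/8$ and $0<\tau\le10^{-5}$, then*
$$
\mathcal E(n,m,\tau)\ge\tfrac1{300}\,\tau^{4m/n} .
$$
*This holds even when $F$ and the query are binary classifiers of finitely many objects.*

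Since $\mathcal E$ is nonincreasing in $m$, the two bounds determine the size of the smallest useful replication.

**Corollary 1.** *Let $\tau=\tau(n)\to0$ with $\tau\ge1/n$, and let $m=m(n)\ge1$. Then*
$$
\mathcal E(n,m,\tau)\to0\quad\Longleftrightarrow\quad\frac{m\log(1/\tau)}{n}\to\infty .
$$
*In particular, if $\tau=n^{-a}$ with $0<a\le1$, the threshold is $n/\log n$.*

**Remark 1.** The inner-product form of CIS is essential. For a general metric on outputs, all $n$ new observations can be necessary. Let observations be random points $(a,g(a))$, $a\ne0$, where $g$ is a random polynomial of degree less than $2n$ over a large prime field with $g(0)=\pm1$. Let the procedure output its sample. Put two distinct outputs at distance 2 if together they determine that $g(0)=1$, and at distance 1 otherwise. A real replicate reveals the expected distance almost exactly. Fewer than $2n$ observations are independent of $g(0)$ (Shamir, 1979).

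## 5 Estimation of Classification Instability

In this section $\sigma_q$ is defined with $\mu=\bar P$, which is unknown.

### 5.1 General Procedures

Suppose $m\ge\delta n$. Set aside $n_0=\lfloor\delta n/2\rfloor$ new observations as a test set. Run Algorithm 1 on the rest, using the empirical inner product of the test set, and put
$$
\widehat{\mathrm{CIS}}=\tfrac12\big(1-\langle F(\mathcal D),\widetilde F\rangle\big).
$$

**Theorem 4.** (Estimation of CIS) *If $n\ge q_*$, then for every $\Psi$ and every $P$,*
$$
\big\|\widehat{\mathrm{CIS}}-\mathrm{CIS}(\Psi)\big\|_2\le\sigma_{q_*}+\epsilon .
$$

For an analyst with a single large dataset, this means that CIS can be estimated at 99% of the available sample size, where division into two parts reaches only 50%.

### 5.2 Several Replications

A query may depend on earlier virtual replicates. One study can therefore stand in for any fixed number of independent studies.

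**Corollary 2.** *Fix $r\ge1$ and $\epsilon,\delta\in(0,1]$, and consider any sequence of procedures and distributions with $\sigma_2\to0$ as $n\to\infty$. Let $\widehat\phi_1,\dots,\widehat\phi_r$ be independent real replicates. Let $h$ be a given $[0,1]$-valued function, which may depend on $n$ and $\mathcal D$. Then*
$$
\Theta_h=\mathbb E\big[h\big(X,Y,\widehat\phi_1(X),\dots,\widehat\phi_r(X)\big)\mid\mathcal D\big]
$$
*has a black-box estimator that uses at most $\delta n$ new observations and satisfies $\limsup_n\mathbb E|\widehat\Theta_h-\Theta_h|\le\epsilon$.*

Sun et al. (2016) end by asking about the stability of divide-and-conquer classifiers. Corollary 2 estimates the risk of the majority vote of $r$ machines holding $n$ observations each, from little more than one machine's data. With $2r$ replicates it also estimates the CIS of that vote.

### 5.3 Nearest Neighbor Classifiers

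For nearest neighbor rules, $\sigma_q$ is small without smoothness or margin conditions.

**Proposition 2.** *Suppose $X\in\mathbb R^p$ has a density, and $\widehat\phi(x)$ is a function of $x$ and of the $k$ training pairs nearest to $x$, listed by distance. Then, for $q\ge2$,*
$$
\sigma_q\le C_p\Big\{\frac{(k+\log n)(q+\log n)}{n}\Big\}^{1/2},
$$
*where $C_p$ depends only on $p$.*

**Corollary 3.** *If in addition $k\le n^{1-\beta}$ for some $\beta\in(0,1)$, and $1\le m\le n$, then CIS can be estimated with root mean squared error at most $C_{p,\beta}\,n^{-\beta m/(2C_0n)}$.*

This covers all WNN classifiers with weights supported on the first $n^{1-\beta}$ neighbors, including SNN. The error tends to zero uniformly over these distributions once $m\gg n/\log n$.

## 6 Conclusion

A replication study for a classifier can be much smaller than the original study, provided the original data are available for refitting. If a full replication would have sub-Gaussian error $\tau\ge1/n$, the number of new observations needs only to dominate $n/\log(1/\tau)$. No method can answer data-dependent queries with fewer.

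Three limitations remain. First, the results concern sample size. Algorithm 1 needs a number of refits that is independent of $n$ for fixed accuracy but far too large for practice. Second, the error is additive, so it says little when CIS is itself smaller than the bound. Third, Theorem 3 uses a query that the estimator cannot recompute on other samples. For estimating CIS alone, we prove that the stated sample size is sufficient and leave open whether it is necessary.

## Appendices

We use two standard facts (Boucheron et al., 2013, Chapters 2 and 3).

(F1) A function of at most $L$ independent variables that changes by at most $b$ when one variable changes has variance at most $Lb^2/4$.

(F2) If $\mathbb Ee^{s\xi}\le e^{s^2\nu/2}$ for all real $s$, then $\|\xi\|_q\le\sqrt{2q\nu}$ for $q\ge2$.

For a polynomial or power series, $|\cdot|_1$ denotes the sum of the absolute values of its coefficients.

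### A.I Proof of Proposition 1

Let $\xi=F(\mathcal D)-\bar F$ and $\xi'=F(\mathcal D')-\bar F$. Put $\zeta=\langle F(\mathcal D),F(\mathcal D')\rangle-\|\bar F\|^2$, so that $\|\zeta\|_q=2\sigma_q$. The identity $\zeta=\langle F(\mathcal D),\xi'\rangle+\langle\xi,\bar F\rangle$ gives $\sigma_q\le\tau_q$.

Conversely, $\langle\xi,\xi'\rangle=\zeta-\mathbb E[\zeta\mid\mathcal D]-\mathbb E[\zeta\mid\mathcal D']$ has $L^q$ norm at most $6\sigma_q$. For even $q$ and $\|a\|\le1$,
$$
\mathbb E\langle a,\xi\rangle^q=\langle a^{\otimes q},\mathbb E\xi^{\otimes q}\rangle\le\|\mathbb E\xi^{\otimes q}\|=\big(\mathbb E\langle\xi,\xi'\rangle^q\big)^{1/2}\le(6\sigma_q)^{q/2}.\qquad\blacksquare
$$

### A.II Proof of Lemma 1

Let $T_R$ be the Chebyshev polynomial of degree $R$, and put
$$
\varphi(y)=\frac{1-T_R(2y-1)}{2R^2(1-y)} .
$$
This is a polynomial of degree $R-1$. Since $T_R'(1)=R^2$, we have $\varphi(1)=1$. On $[0,1)$ we have $0\le\varphi(y)\le1/\{R^2(1-y)\}$.

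Let $s=L/(RJ)$, an integer, and let $y_j=(1-j/M)^s$. Define
$$
Q(x)=\prod_{i=1}^J\Big\{\frac{x^s-y_i}{1-y_i}\,\varphi(x^s)\Big\}.
$$
Its degree is $sRJ=L$, and $Q(1)=1$.

For $i\le J$ we have $si/M\le1$, so $1-y_i\ge1-e^{-si/M}\ge si/(2M)$. By (1), this gives $R^2(1-y_i)\ge6i/J$. Hence
$$
\prod_{i=1}^J\frac1{R^2(1-y_i)}\le\frac{J^J}{6^JJ!}\le(e/6)^J\le2^{-J}.
\tag{A.1}
$$
If $1\le j\le J$, then $Q(1-j/M)=0$. If $J<j\le M$, then $|y_j-y_i|\le1-y_j$. The $i$th factor of $Q(1-j/M)$ is then at most $1/\{R^2(1-y_i)\}$ in absolute value, and (A.1) gives $|Q(1-j/M)|\le2^{-J}$.

The Chebyshev recursion gives $|T_R(2y-1)|_1\le7^R$. Division by $1-y$ replaces coefficients by their partial sums, so $|\varphi|_1\le R(1+7^R)/(2R^2)\le7^R/R$. Since $|\cdot|_1$ is submultiplicative, (A.1) yields
$$
|Q|_1\le\prod_{i=1}^J\frac{2R\,7^R}{R^2(1-y_i)}\le(R\,7^R)^J\le B.\qquad\blacksquare
$$

### A.III Proof of Lemma 2

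*Step 1: Strong convexity.* The inner minimum in (2) equals
$$
\tfrac12\|g\|^2+2\operatorname{dist}^2\big(g/2,C_A(z)\big).
$$
Thus $\Lambda_z(g)-\frac12\|g\|^2$ is continuous and convex. It follows that there is a unique minimizer, and that
$$
\Lambda_z(g)\ge\Lambda_z(G(z))+\tfrac12\|g-G(z)\|^2 .
\tag{A.2}
$$
Projecting $g$ onto $C_{[M]}(z)$ does not increase $\|g-c\|$ for any $c\in C_{[M]}(z)$, so it does not increase $\Lambda_z$. Uniqueness gives (a). In particular, $\|G(z)\|\le1$.

The objective depends continuously on the vectors $F_S(z)$, uniformly over $\|g\|\le1$. By (A.2), so does $G(z)$, which is therefore measurable.

*Step 2: Bounded differences.* Let $z$ and $z'$ differ only in block $i$, and let $\|g\|\le1$. We claim that
$$
|\Lambda_z(g)-\Lambda_{z'}(g)|\le5/L .
\tag{A.3}
$$
Let $A$ attain the maximum in $\Lambda_z(g)$.

If $|A|>K$, then $A'=A\setminus\{i\}$ is admissible and $C_{A'}(z')=C_{A'}(z)\subset C_A(z)$. Passing from $(z,A)$ to $(z',A')$ does not decrease the inner minimum, and it raises the penalty by at most $5/L$.

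If $|A|=K$, the penalty is 5 and the inner minimum is at most 5, so $\Lambda_z(g)\le0$. The choice $A=[M]$ shows that $\Lambda_{z'}(g)\ge0$.

In both cases $\Lambda_{z'}(g)\ge\Lambda_z(g)-5/L$. Symmetry proves (A.3).

*Step 3: Perturbation.* For $t\ge0$, let
$$
V_t(z)=\inf_{\|g\|\le1}\{\Lambda_z(g)+t\langle a,g\rangle\}.
$$
Taking $g=G(z)$ gives $V_t-V_0\le t\langle a,G\rangle$. Inequality (A.2) gives $V_t-V_0\ge t\langle a,G\rangle-t^2/2$. Hence, for $t>0$,
$$
\langle a,G(z)\rangle=\frac{V_t(z)-V_0(z)}t+e_t(z),\qquad0\le e_t(z)\le t/2 .
$$
By (A.3), changing one underlying variable changes $V_t(Z)$ by at most $10/L$. By (F1), both $V_t(Z)$ and $V_0(Z)$ have standard deviation at most $5/\sqrt L$. The standard deviation of $\langle a,G(Z)\rangle$ is therefore at most $10/(t\sqrt L)+t/4$. Taking $t=4L^{-1/4}$ proves (b). $\blacksquare$

### A.IV Proofs of Theorems 1 and 2

Put $q=8M/\epsilon$. By (1), $\log q$ is at most an absolute constant times $\delta^{-1}\log(2/\epsilon)$. We can therefore fix $C_0\ge4$ so that
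$$
q_*\ge 32q/(\delta\epsilon^2)\quad\text{for all }\epsilon,\delta\in(0,1].
\tag{A.4}
$$
Then $n\ge q_*\ge5K/\delta$. The total number of observations used is
$$
(K+2L)\lceil n/K\rceil\le(1+\delta/4)(n+K)\le(1+\delta/2)n .
$$
The number of runs is at most $(L+1)2^M\le2^{q_*}$.

Let $\bar G=\mathbb EG(Z^{(0)})$, and let $\mathcal G$ be the $\sigma$-field generated by $(v,Z^{(0)})$. All of $\mathcal D$ lies in $Z^{(0)}$, so the pairs $(I_k,W_k)$ are independent of $\mathcal G$.

*Step 1: Conditional mean.* Let $E_i$ integrate out block $i$. Write the Hoeffding decomposition as $G=\sum_{A\subset[M]}G_A$, where
$$
G_A=\prod_{i\in A}(\mathrm{Id}-E_i)\prod_{i\notin A}E_i\,G .
$$
The terms are orthogonal, $G_\emptyset=\bar G$, and $\sum_A\mathbb E\|G_A\|^2\le1$. The transition operator of the chain $Z^{(k)}$ is $M^{-1}\sum_iE_i$, which multiplies $G_A$ by $1-|A|/M$. Therefore
$$
\mathbb E[\widetilde F\mid\mathcal G]-\bar G=\sum_{A\ne\emptyset}Q(1-|A|/M)\,G_A(Z^{(0)}).
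$$
By Lemma 1, this vector has mean squared norm at most $4^{-J}\le(\epsilon/4)^2$. This is a bound in norm, so it applies to the inner product with $v$ however $v$ depends on the data.

*Step 2: Conditional variance.* Given $\mathcal G$, the vector $v$ is fixed and $Z^{(k)}$ is a function of $k\le L$ independent pairs $(I_j,W_j)$. Changing one pair can alter only the blocks at the old and new values of $I_j$. By Lemma 2(b) and the triangle inequality, the conditional standard deviation of $\langle v,\widetilde F\rangle$ is at most $4BL^{-1/4}\le\epsilon/4$. With Step 1, this gives
$$
\big\|\langle v,\widetilde F-\bar G\rangle\big\|_2\le\epsilon/2 .
\tag{A.5}
$$

*Step 3: Comparison of means.* Each $F_S(Z^{(0)})$ has the law of $F(\mathcal D)$, and there are at most $2^M$ sets $S$. By Lemma 2(a), for $\|a\|\le1$,
$$
\langle a,\bar G-\bar F\rangle\le\mathbb E\max_S|\langle a,F_S(Z^{(0)})-\bar F\rangle|\le2^{M/q}\tau_q\le(1+\epsilon/8)\tau_q .
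$$
Since $\tau_q\le2$ and $q\le q_*$, we obtain $\|\bar G-\bar F\|\le\tau_{q_*}+\epsilon/4$. Together with (A.5), this proves Theorem 1.

For Theorem 2, take $\delta=m/n$ and $\epsilon=2\tau^{\delta/C_0}$. If $\epsilon>1$, the estimator 0 suffices. Otherwise $q_*=1/\tau\le n$, and Theorem 1 bounds the error by $\sqrt\tau+2\tau^{\delta/C_0}\le3\tau^{\delta/C_0}$. $\blacksquare$

### A.V Proof of Theorem 3

Put $\delta=m/n$, $\rho=n/(n+m)$, $H=\lceil8/\tau^2\rceil$ and $\lambda=\delta\log(100H)$. The test population is uniform on $H$ objects. We construct a query that correlates with a real replicate but is nearly independent of every classifier that can be fitted to the available data.

*Step 1: An analytic function.* For $b\ge0$, let
$$
\Delta^{b}(x)=(1-x)^2\exp\Big(-b\,\frac{1+x}{1-x}\Big),\qquad|x|<1 .
$$
The exponential has modulus at most 1 in the unit disc, so the derivative of $\Delta^b$ is bounded there by $4+2b$. Parseval's identity and the Cauchy–Schwarz inequality give
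$$
|\Delta^b|_1\le1+\frac{\pi}{\sqrt6}(4+2b)\le7(1+b).
$$
Let $\Delta=\Delta^\lambda/\{7(1+\lambda)\}=\sum_j\Delta_jx^j$, so that $|\Delta|_1\le1$. Since $\rho/(1-\rho)=1/\delta$, substitution shows that
$$
\Delta^\lambda\big(\rho+(1-\rho)y\big)=(1-\rho)^2e^{-\lambda/\delta}\Delta^{\lambda/(1-\rho)}(y).
$$
Write $\Delta(\rho+(1-\rho)y)=\sum_l\widetilde\Delta_ly^l$. The last two displays give
$$
\sum_l|\widetilde\Delta_l|\le e^{-\lambda/\delta}=\frac1{100H}.
\tag{A.6}
$$
Also $\Delta(0)\ge e^{-2\lambda}/7$. As $H\le9/\tau^2$ and $\delta\le1/8$,
$$
\vartheta:=\frac2\pi\arcsin\Delta(0)\ge\frac{\tau^{4\delta}}{70}.
\tag{A.7}
$$

Let $w_j=|\Delta_j|$ for $j\ne1$, and choose $w_1\ge|\Delta_1|$ so that $\sum_jw_j=1$. Put $w(x)=\sum_jw_jx^j$ and write $w(\rho+(1-\rho)y)=\sum_l\widetilde w_ly^l$. The binomial expansion shows that $\widetilde w_l\ge|\widetilde\Delta_l|$.

*Step 2: The procedure and the prior.* Let $U$ be a large integer. Below, $o(1)$ refers to $U\to\infty$ with $n,m,\tau$ fixed, and never depends on the estimator.

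An observation consists of an identifier $i\in[U]$ and one vector in $\{-1,1\}^H$, called a share, for each $n$-subset of $[U]$ containing $i$. If $n$ observations have distinct identifiers forming a set $S$, the procedure $F$ outputs the coordinatewise product of their shares for $S$. Otherwise it outputs the all-ones vector. This procedure is fixed and known.

For $n$-subsets $S,T$, let $\omega(S,T)=|S\cap T|/n$. Every power of this kernel is positive semidefinite, and $w_j\ge|\Delta_j|$. Hence there is a centered Gaussian field $(f,g)$ with
$$
\operatorname{Cov}(f(S),f(T))=\operatorname{Cov}(g(S),g(T))=w(\omega(S,T)),\qquad\operatorname{Cov}(g(S),f(T))=\Delta(\omega(S,T)).
$$
Take independent copies $(f_c,g_c)$, $c\in[H]$.

Independently for each $S$, draw shares for its members uniformly, subject to their product being $(\operatorname{sign}f_c(S))_c$. Let $P$ choose a uniform identifier and report it with its shares.

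Finally, draw an independent fair sign $\varsigma$. Let $u$ map a sample with distinct identifiers $S$ to $\varsigma\,(\operatorname{sign}g_c(S))_c$, and any other sample to $\varsigma(1,\dots,1)$. This defines a prior on finitely many pairs $(P,u)$.

*Step 3: $P\in\mathcal P_\tau(F)$ with probability $1-o(1)$.* We may write $f_c(S)=\sqrt{w_0}\,\gamma_c+f_c^\circ(S)$. Here $\gamma_c$ is standard normal, and the independent Gaussian field $f^\circ_c$ has zero covariance on disjoint sets.

Given $\gamma=(\gamma_c)_c$, the vector $(\operatorname{sign}f_c(S))_c$ has a product law $\nu_\gamma$ that does not depend on $S$. The vectors for two disjoint sets are conditionally independent. Two independent samples have $2n$ distinct identifiers with probability $1-o(1)$. Thus, for each $y\in\{-1,1\}^H$, the probability $P^{\otimes n}(F=y)$ has conditional mean $\nu_\gamma(y)+o(1)$ and conditional variance $o(1)$. The total variation distance between the law of $F$ under $P$ and $\nu_\gamma$ therefore tends to zero in probability.

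Under a product law, Hoeffding's lemma and (F2) give $\tau_q\le\sqrt{2q/H}\le\tau\sqrt q/2$. The quantity $\tau_q$ is jointly continuous in the law on $\{-1,1\}^H$ and in $q\in[2,4/\tau^2]$. By compactness, every law close enough to a product law satisfies $\tau_q\le\tau\sqrt q$ in this range. For larger $q$, the inequality follows from $\tau_q\le2$.

*Step 4: The answer reveals $\varsigma$.* Write $\langle u(\mathcal D),\bar F\rangle=\varsigma\Theta$. Then $\Theta$ is a conditional expectation of $\varsigma\langle u(\mathcal D),F(\mathcal D')\rangle$. Given any $2n$ distinct identifiers, the latter is an average of $H$ independent signs with mean $\vartheta$. Jensen's inequality gives $\mathbb E(\Theta-\vartheta)^2\le1/H+o(1)$. By (A.7),
$$
\mathbb P(\Theta<\vartheta/2)\le\frac4{H\vartheta^2}+o(1)\le2450\,\tau+o(1)\le0.025+o(1).
\tag{A.8}
$$

*Step 5: The observations hide $\varsigma$.* Condition on the $n+m$ observed identifiers, and suppose they are distinct, which has probability $1-o(1)$. Let $W$ be their set, and let $S_0\subset W$ be the identifiers of $\mathcal D$.

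If $T\not\subset W$, the observed shares for $T$ are independent uniform vectors. If $T\subset W$, they are uniform given their product. Hence everything the estimator sees can be generated from
$$
\big((f_c(T))_{T\subset W},\ \varsigma g_c(S_0)\big),\qquad c\in[H].
\tag{A.9}
$$

For $T\subset W$, the vector $e_T=(\mathbb 1_T-\rho\mathbb 1_W)/\sqrt{n(1-\rho)}$ has unit Euclidean norm, and
$$
\omega(S,T)=\rho+(1-\rho)\langle e_S,e_T\rangle .
$$
Consider any linear combination $\zeta=\sum_{T\subset W}a_Tf(T)$, and put $y_l=\sum_Ta_Te_T^{\otimes l}$. Then $\operatorname{Var}\zeta=\sum_l\widetilde w_l\|y_l\|^2$, and
$$
|\operatorname{Cov}(g(S_0),\zeta)|=\Big|\sum_l\widetilde\Delta_l\langle e_{S_0}^{\otimes l},y_l\rangle\Big|\le\Big(\sum_l|\widetilde\Delta_l|\Big)^{1/2}(\operatorname{Var}\zeta)^{1/2}.
$$
By (A.6), the conditional mean of $g(S_0)$ given $(f(T))_{T\subset W}$ has variance $\varrho^2\le1/(100H)$.

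The conditional variance is $1-\varrho^2$. The Kullback–Leibler divergence between the laws of (A.9) under the two signs is therefore $2H\varrho^2/(1-\varrho^2)\le0.04$. By Pinsker's inequality, their total variation distance is below $0.15$. Thus every estimator satisfies
$$
\mathbb P(\varsigma\widehat\theta\le0)\ge0.425-o(1).
$$

Combine this with Step 3 and (A.8), and take $U$ large. With probability at least $1/4$, we have both $P\in\mathcal P_\tau(F)$ and $|\widehat\theta-\varsigma\Theta|\ge\vartheta/2$. Some admissible pair $(P,u)$ therefore has root mean squared error at least $\vartheta/4$. Now (A.7) proves the theorem. $\blacksquare$

### A.VI Proofs of Theorem 4 and Corollary 2

Condition on the test set, and define $G$ and $\bar G$ with its inner product. Applying (A.5) with $v=F(\mathcal D)$ shows that $\widehat{\mathrm{CIS}}$ is within $\epsilon/4$ in $L^2$ of
$$
\Gamma=\tfrac12\big(1-\langle F(\mathcal D),\bar G\rangle\big).
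$$
Let $Z'$ be an independent copy of $Z^{(0)}$. Let $\widehat d_S$ be the disagreement of $F(\mathcal D)$ and $F_S(Z')$ on the test set. By Lemma 2(a), $\Gamma$ is a conditional expectation of a convex combination of the $\widehat d_S$.

Unconditionally, Hoeffding's lemma and (F2) give
$$
\|\widehat d_S-\mathrm{CIS}\|_q\le\sigma_q+\sqrt{q/(2n_0)}\le\sigma_q+\epsilon/4,
$$
because $n_0\ge8q/\epsilon^2$ by (A.4). Hence
$$
\|\Gamma-\mathrm{CIS}\|_2\le\big\|\max_S|\widehat d_S-\mathrm{CIS}|\big\|_q\le(1+\epsilon/8)(\sigma_q+\epsilon/4).
$$
Since $\sigma_q\le\sigma_{q_*}\le1$, Theorem 4 follows.

For Corollary 2, again reserve $n_0$ labeled test observations. Let $\widehat\sigma_q$ and $\widehat\tau_q$ be the quantities of Definition 3 for their empirical measure. Then $\mathbb E\widehat\sigma_2^{\,2}\le\sigma_2^2+1/(4n_0)\to0$. Proposition 1 and $\widehat\tau_q\le2\widehat\tau_2^{\,2/q}$ show that $\mathbb E\widehat\tau_q\to0$ for each fixed $q$.

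Run Algorithm 1 on $\mathcal D$ with $r$ disjoint new samples. In run $j$ use the parameters $\delta/r$ and
$$
\epsilon_j=\frac{\epsilon}{r2^rB_1\cdots B_{j-1}},
$$
where $B_i$ is the value of $B$ in run $i$. These numbers do not depend on $n$, and the outputs satisfy $|\widetilde F_j|\le B_j$ pointwise.

Extend $h$ multilinearly as $h(x,y,t)=\sum_{A\subset[r]}h_A(x,y)\prod_{j\in A}t_j$, with $|h_A|\le1$. By independence,
$$
\Theta_h=\int h\big(x,y,\bar F(x),\dots,\bar F(x)\big)\,dP(x,y).
$$
Replacing $P$ by the empirical test measure changes this by at most $n_0^{-1/2}$ in $L^1$.

Let $\widehat\Theta_h$ be the test average of $h(x,y,\widetilde F_1(x),\dots,\widetilde F_r(x))$. For each $A$,
$$
\prod_{j\in A}\widetilde F_j-\bar F^{|A|}=\sum_{j\in A}\Big(\prod_{i\in A,\,i<j}\widetilde F_i\Big)\bar F^{|\{i\in A:\,i>j\}|}\,(\widetilde F_j-\bar F).
$$
After multiplication by $h_A$, the coefficient of $\widetilde F_j-\bar F$ is bounded by $B_1\cdots B_{j-1}$ and does not involve the $j$th new sample. Dividing by this bound makes it a query for run $j$. By Theorem 1, each term contributes at most $\epsilon/(r2^r)+o(1)$ in $L^1$. There are at most $r2^r$ terms. $\blacksquare$

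### A.VII Proofs of Proposition 2 and Corollary 3

Let $\mu=\bar P$ and $t=(2k+8\log n)/n$. We may assume $t<1$. Let $B_x$ be the largest closed ball centered at $x$ with mass $t$. By Stone's lemma (Devroye et al., 1996, Lemma 11.1), there is a constant $\gamma_p$ such that
$$
\mu\{x:z\in B_x\}\le\gamma_pt\quad\text{for all }z.
\tag{A.10}
$$

For two samples that both have at least $k$ points in $B_x$, let $f_x^+=f_x^-$ be the indicator that their classifiers disagree at $x$. Otherwise put $f_x^+=1$ and $f_x^-=0$. These variables depend only on the points in $B_x$. With $D^\pm=\int f_x^\pm\,d\mu(x)$, we have $D^-\le d(\widehat\phi,\widehat\phi')\le D^+$.

Chernoff's bound shows that $\mathbb ED^\pm$ is within $2/n$ of CIS. Now give the two samples independent Poisson$(n)$ sizes. The Binomial$(n,t)$ and Poisson$(nt)$ laws differ by at most $t$ in total variation (Barbour and Hall, 1984). So under Poisson sampling, $\mathbb ED^\pm$ is within $3t$ of CIS.

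Put $b=2\gamma_pt$. We claim that, under Poisson sampling,
$$
\mathbb E\exp\{s(D^\pm-\mathbb ED^\pm)\}\le\exp(s^2b/8)\quad\text{for all real }s.
\tag{A.11}
$$
We use the inequality of Finner (1992). If $\xi_c$ are independent, $g_j\ge0$ depends only on $(\xi_c)_{c\in A_j}$, and $\alpha_j\ge0$ satisfy $\sum_{j:c\in A_j}\alpha_j\le1$ for every $c$, then
$$
\mathbb E\prod_jg_j^{\alpha_j}\le\prod_j(\mathbb Eg_j)^{\alpha_j}.
$$

Take a finite Borel partition of $\mathbb R^p$, and let $\xi_c$ be the restriction of both samples to cell $c$. Let $B_x'$ be the union of the cells with $\mu(c\cap B_x)>\mu(c)/2$. By (A.10), Fubini's theorem and Markov's inequality, each cell lies in $B_x'$ for a set of $x$ of mass at most $b$.

Temporarily compute $f_x^\pm$ from the points in $B_x\cap B_x'$ only. Group the $x$ according to $B_x'$, and let $\bar f_j\in[0,1]$ be the average of $f_x^\pm$ over group $j$. Apply Finner's inequality with
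$$
\alpha_j=\mu(\text{group }j)/b,\qquad g_j=\exp\{sb(\bar f_j-\mathbb E\bar f_j)\}.
$$
Hoeffding's lemma and $\sum_j\alpha_j=1/b$ give (A.11) for the modified variables. Along nested partitions that generate the Borel sets, martingale convergence gives $\mu(B_x\setminus B_x')\to0$ for every $x$. Bounded convergence then proves (A.11).

Both Poisson sizes equal $n$ with probability at least $1/(e^2n)$. Conditioning on this event gives, for the original samples and $y>0$,
$$
\mathbb P\big(|d(\widehat\phi,\widehat\phi')-\mathrm{CIS}|>3t+y\big)\le2e^2n\exp\{-y^2/(\gamma_pt)\}.
$$
Integrating this tail proves Proposition 2.

For Corollary 3, take $\delta=m/n$ and $\epsilon=2n^{-\beta\delta/(2C_0)}$. If $\epsilon>1$, there is nothing to prove. Otherwise $q_*=n^{\beta/2}\le n$, and Proposition 2 gives $\sigma_{q_*}\le C_{p,\beta}\,n^{-\beta/8}$. Since $C_0\ge4$, Theorem 4 gives the stated bound. $\blacksquare$
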